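# The Chow–Liu Barrier for Decomposable Gaussian Graph Selection on Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian structure learning for Gaussian graphical models is often confined to decomposable graphs. If the true graph is not decomposable and the dimension $p$ is small relative to the sample size $n$, the posterior is known to select minimal triangulations, so no true edge is lost. We show that in high dimensions it can have a very different limit. Let the true graph be a sparse Erdős–Rényi or random regular graph, and let the precision matrix have bounded condition number. Then no decomposable model with cliques of size at most $k=o(p)$ improves on the Chow–Liu tree by more than $O(p/\log(p/k))$ in Kullback–Leibler divergence, and this order is attained. We also characterize the bounded-degree graphs on which the improvement is always $o(p)$. Next, consider the hyper-inverse Wishart $g$-prior, with cliques of size at most $n/2$ and edge inclusion probability at most $p^{-6}$, and let $\lambda$ be the resulting penalty per edge. For $\lambda\ll n\ll\lambda p$, the true edges of a posterior graph form, up to $o(p)$ edges, a forest of nearly maximal mutual information. On a random $d$-regular graph, $d\ge3$, with a fixed common partial correlation in $(0,1/d)$, the power tends to $2/d$ throughout this range and to one when $n\gg\lambda p$. The false discovery proportion there has a separate transition at $n\asymp\lambda\log p$.

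## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent $N_p(0,\Omega_0^{-1})$ vectors, and let $G_t$ be the graph of the nonzero off-diagonal entries of $\Omega_0$. Bayesian procedures for learning $G_t$ frequently search over decomposable graphs only, because the hyper-inverse Wishart (HIW) prior then gives marginal likelihoods in closed form [4, 6, 11]. The true graph is rarely decomposable, so it matters what such a posterior learns.

Fitch, Jones and Massam [10] showed for fixed $p$ that the posterior moves to minimal triangulations of $G_t$. Niu, Pati and Mallick [20] asked whether it still selects a meaningful graph close to $G_t$ when $p$ grows. They obtained the same limit for $p=O(n^\alpha)$, $\alpha<1/3$, under conditions on the partial correlations, the number of edges and the prior. A triangulation contains every true edge, and the fixed-$p$ result has been read as saying that the restriction does little harm [12, §3.5]. Lee and Cao [18] allow $p\gg n$, but take $G_t$ to be decomposable.

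In this article we answer the question of [20] for sparse random graphs in high dimensions. Their triangulations typically need cliques of size proportional to $p$, which the posterior cannot afford. It can still afford very large cliques, and one might expect it to approach the truth gradually as $n$ increases. We prove that, for well-conditioned precision matrices, it stalls. To first order, all decomposable models with cliques of size $o(p)$ are no better than the maximum-weight spanning tree of Chow and Liu [5]. Under a complexity prior, the true edges that the posterior finds are essentially those of a nearly optimal forest.

Let $\lambda$ be the penalty per edge under the prior of §3, with edge inclusion probability at most $p^{-6}$. For a random $d$-regular graph, $d\ge3$, with a fixed common partial correlation in $(0,1/d)$, we obtain the following picture, where $\varepsilon>0$ is a constant.

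| Sample size | Power | False discovery proportion |
|---|---|---|
| $\lambda\ll n\ll\lambda\log p$ | $\to2/d$ | $\to0$ |
| $\lambda\log p\ll n\le\lambda p^{1-\varepsilon}$ | $\to2/d$ | bounded away from $0$ |
| $\lambda p^{1-\varepsilon}\le n\ll\lambda p$ | $\to2/d$ | $\to1$ |
| $n\gg\lambda p$ | $\to1$ | $\to1$ |

Without the decomposability restriction, the same graph can be recovered exactly from $O(\log p)$ observations [19].

The population problem is that of finding the best junction tree of a given width, studied in [1, 16, 21] as a way to improve on trees. It is NP-hard already at treewidth two [21]. Our results solve it to first order for well-conditioned Gaussian models on sparse random graphs, at every sublinear width. Jones [15] discusses local tree-likeness as an informal reason for using forests.

The closest combinatorial precedent is due to Janson and Thomason [13]. They showed that breaking a sparse random graph into pieces of size $o(p)$ requires essentially as many vertex deletions as breaking it into large bounded pieces. We use their key observation that small sets are nearly acyclic. Counting edges does not settle our problem, however. A large clique also captures dependence transmitted through vertices outside it, and many cliques can draw on the same true edge.

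The proof has three ingredients. First, a decomposable model is cut into independent blocks. Second, each block is compared with a partially observed Markov forest, and data processing across weakest edges bounds its information by bottleneck weights. Kruskal's formula adds these bounds without double counting. Third, a chaining argument over graph distance controls all marginal likelihoods at once.

Notation is collected in §2, and §3 describes the model. The population results are in §4 and the posterior results in §5. We close with a discussion in §6. Proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Undirected decomposable graphs

Let $V=\{1,\dots,p\}$, and let $G_c$ be the complete graph on $V$. For a graph $H$, write $|H|$ for its number of edges, $H[A]$ for the subgraph induced by $A$, and $\omega(H)$ for the size of its largest clique. Let $\operatorname{rk}(H)$ be the number of edges in a spanning forest. The *cycle rank* is $\operatorname{cyc}(H)=|H|-\operatorname{rk}(H)$.

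A graph $G$ is decomposable exactly when its vertices can be ordered so that the earlier neighbours $\operatorname{pa}(v)$ of each $v$ form a complete set. Such a *perfect ordering* may start at any vertex [17].

Edges of $G_t$ are *true* and other pairs are *false*. Put $\mathrm{TP}(G)=|G\cap G_t|$ and $\mathrm{FP}(G)=|G|-\mathrm{TP}(G)$. The power of $G$ is $\mathrm{TP}(G)/|G_t|$, and its false discovery proportion is $\mathrm{FP}(G)/|G|$.

### 2.2. Information captured by a graph

For a covariance matrix $M$ and disjoint $A,B\subset V$, the total correlation and mutual information are
$$T_M(A)=\tfrac12\Big\{\sum_{v\in A}\log M_{vv}-\log\det M_A\Big\},\qquad I_M(A;B)=T_M(A\cup B)-T_M(A)-T_M(B).$$
For decomposable $G$, let $J_M(G)=\sum_vI_M(v;\operatorname{pa}(v))$. This does not depend on the perfect ordering, and involves only the diagonal of $M$ and its entries on $G$. We omit the subscript when $M=\Sigma_0:=\Omega_0^{-1}$.

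Let $R$ be the correlation matrix of $\Sigma_0$. By the standard theory of covariance selection [8, 17],
$$\min_K\mathrm{KL}\{N(0,\Sigma_0)\,\|\,N(0,K^{-1})\}=T(V)-J(G),\tag{2.1}$$
$$J(G)=\tfrac12\max_K\{\log\det K-\operatorname{tr}(KR)+p\},\tag{2.2}$$
where $K$ ranges over positive definite matrices that vanish on the non-edges of $G$.

For a pair $e=uv$ put $I_e=I(u;v)$. A forest $F$ has $J(F)=\sum_{e\in F}I_e$. Let $W(H)$ be the maximum of $J(F)$ over forests $F\subset H$. Then $W(G_c)$ is the information captured by the Chow–Liu tree.

### 2.3. Tree-like graphs and random graphs

**Definition 2.1** (Tree-like graph). $G_t$ is *$(L,s,z)$-tree-like* if there is a set $Z\subset V$, whose degrees sum to at most $z$, such that
$$\operatorname{cyc}(G_t[A])\le|A|/L\qquad\text{for all }A\subset V\setminus Z\text{ with }|A|\le s.$$

**Definition 2.2** (Sparse random graph). $G_t$ is a *sparse random graph* if, for a constant $\mu\ge1$, every graph $H$ on $V$ with $|H|\le p/4$ satisfies $\Pr(H\subset G_t)\le(\mu/p)^{|H|}$.

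This includes Erdős–Rényi graphs and stochastic block models with edge probabilities $O(1/p)$. It also includes uniform $d$-regular graphs for fixed $d$. Indeed, the configuration model satisfies the bound with $\mu=2d$, and it is simple with probability bounded away from zero [3].

**Definition 2.3** (Homogeneous model). Fix $d\ge3$ and $0<\rho<1/d$. In the *homogeneous model*, $G_t$ is a uniform $d$-regular graph with adjacency matrix $\mathsf A$, and $\Omega_0=I-\rho\mathsf A$.

### 2.4. Miscellaneous

Limits are taken as $p\to\infty$, and $x\ll y$ means $x=o(y)$. The operator norm is $\|\cdot\|$. Positive constants $c,C$ may change from line to line. They depend only on parameters declared to be fixed.

## 3. Bayesian hierarchical model for graph selection

Let $\mathrm Y$ be the $n\times p$ data matrix and $\hat\Sigma=\mathrm Y^T\mathrm Y/n$. As in [4, 20], we use the HIW $g$-prior with $g=1/n$ and a Bernoulli prior on edges:
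$$Y_i\mid\Sigma_G\sim N_p(0,\Sigma_G),\qquad \Sigma_G\mid G\sim\mathrm{HIW}_G(b,\hat\Sigma),\qquad \pi(G)\propto\Big(\frac q{1-q}\Big)^{|G|}\mathbf 1\{G\in\mathcal D_n\}.$$
Here $b>2$ is fixed, and $\mathcal D_n$ consists of the decomposable graphs with $\omega(G)\le n/2$. Some cap on the cliques is necessary, since the prior is undefined when $\omega(G)>n$.

Write $\hat J=J_{\hat\Sigma}$ and $\gamma(x)=\Gamma(\frac{x+1}2)/\Gamma(\frac x2)$. Factoring the marginal likelihood of [20, §3.2] along a perfect ordering gives
$$\pi(G\mid\mathrm Y)\propto e^{n\hat J(G)-\operatorname{pen}(G)},\qquad \operatorname{pen}(G)=\sum_v\sum_{j=0}^{|\operatorname{pa}(v)|-1}\log\frac{(1-q)(n+1)\,\gamma(b+j)}{q\,\gamma(b+n+j)}.\tag{3.1}$$
Define the *penalty per edge*
$$\lambda=\log\frac{1-q}q+\frac12\log(n+1).$$
Watson's inequality [23] states that $x-\frac12\le2\gamma(x)^2\le x$ for $x\ge1$. For $q\le1/2$ it yields
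$$\lambda|G|\le\operatorname{pen}(G)\le2\lambda|G|,\qquad \operatorname{pen}(F)\le(\lambda+\tfrac12\log b)|F|\quad\text{for forests }F.\tag{3.2}$$

## 4. Theoretical results for the best decomposable approximation

The results of this section involve neither data nor priors. They therefore constrain every method that returns a decomposable model.

**Assumption 4.1** (Conditioning). The condition number of $\Omega_0$ is at most a fixed $\kappa\ge2$.

**Theorem 4.1** (Optimality and stability of spanning forests). *Suppose Assumption 4.1 holds and $G_t$ is $(L,s,z)$-tree-like for an integer $L\ge8$. Let $G$ be decomposable with $2L^2\omega(G)\le s$, and put $m=\min\{p,3\mathrm{FP}(G)\}$. Then, with constants depending only on $\kappa$,*
$$J(G)+c\{W(G_t)-W(G\cap G_t)\}\le W(G_t)+C(m/L+z),\tag{4.1}$$
$$\operatorname{cyc}(G\cap G_t)\le C(m/L+z).\tag{4.2}$$

The term in braces is nonnegative. So $G$ can scarcely beat the best forest of true edges, and it can come close only by containing a nearly optimal one. No bound on degrees or edge strengths is needed.

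**Corollary 4.1** (The Chow–Liu barrier). *Let $G_t$ be a sparse random graph and $2\le k=o(p)$. With probability tending to one, simultaneously for all $\Omega_0$ with graph $G_t$ that satisfy Assumption 4.1,*
$$0\le\max_{\omega(G)\le k}J(G)-W(G_c)\le\frac{Cp}{\log(p/k)},$$
*where the maximum is over decomposable graphs.*

**Theorem 4.2** (Sharpness of the rate). *In the homogeneous model, for $3\le k=o(p)$, the difference in Corollary 4.1 is at least $cp/\log(p/k)$ with probability tending to one. Here $c$ depends only on $d$ and $\rho$.*

For bounded degrees we can say exactly which graphs have the barrier. Let $\Gamma_k$ be the maximum of $\sum_i\operatorname{cyc}(G_t[A_i])$ over partitions of $V$ into sets $A_i$ of size at most $k$.

**Theorem 4.3** (Characterization). *For a sequence of graphs $G_t$ of bounded degree, the following are equivalent.*

1. *$\Gamma_k=o(p)$ for every $k=o(p)$.*
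2. *For every $k=o(p)$ and every sequence $\Omega_0$ with graph $G_t$ and bounded condition number, $\max_{\omega(G)\le k}J(G)\le W(G_c)+o(p)$.*

## 5. Theoretical results for the posterior under model misspecification

Let $d\ge2$ be an upper bound on the degrees of $G_t$, and put $k_n=\min\{n,\sqrt{np/\lambda}\}$.

**Assumption 5.1** (Prior edge inclusion probability). $q\le p^{-6}$ and $\log d\ll\lambda\ll n$.

**Assumption 5.2** (Graph structure). $G_t$ is $(L,s,z)$-tree-like, with $L\to\infty$, $z\ll p$ and $s\gg L^2k_n$.

**Assumption 5.3** (Edge strength). For each $\epsilon>0$ there is $\rho_0>0$ such that, for all large $p$, at most $\epsilon p$ true edges have absolute partial correlation below $\rho_0$.

The prior $q\asymp e^{-Cn^\gamma}$, $0<\gamma<1$, of [20] satisfies Assumption 5.1 whenever $\log p\ll n^\gamma$. Fix any sequence $\ell\to\infty$ with $\log(2d)\le\ell\ll\lambda$, and set
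$$\delta=\frac1L+\frac zp+\frac\ell\lambda+\frac\lambda n .$$
Under Assumptions 5.1 and 5.2, $\delta\to0$.

### 5.1. Concentration around maximum spanning forests

**Theorem 5.1** (Limit of the posterior). *Suppose Assumptions 4.1, 5.1 and 5.2 hold. With probability tending to one, posterior mass at least $1-e^{-p}$ lies on graphs $G$ with the following properties, where $F$ denotes a maximum-weight spanning forest of $G\cap G_t$ for the weights $I_e$.*

1. *$G$ has at most $Cp\delta$ true edges outside $F$, and*
$$W(G_c)-Cp\delta\le J(F)\le J(G)\le W(G_c)+Cp\delta.$$
2. *If $\hat P_F$ is the maximum likelihood fit of the model $F$, then*
$$\mathbb E\big[\mathrm{KL}\{N(0,\Sigma_G)\,\|\,\hat P_F\}\mid G,\mathrm Y\big]\le Cp\delta.$$
3. *Under Assumption 5.3, $\mathrm{TP}(G)=\operatorname{rk}(G_t)+o(p)$.*
4. *Under Assumption 5.3, if also $n(1/L+z/p+\ell/\lambda)\ll\lambda$, then $\mathrm{FP}(G)=o(p)$.*

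Part 2 says that a posterior draw is close to a forest model, per coordinate, however many false edges its graph has. The forest itself is determined up to near-ties. Let $F^*$ be a maximum-weight spanning forest of $G_t$. For a true edge $e\notin F^*$, let $\operatorname{gap}(e)$ be the smallest weight on the $F^*$-path between its endpoints, minus $I_e$. Lemma B.1 and part 1 give $\sum_{e\in F\setminus F^*}\operatorname{gap}(e)\le Cp\delta$.

**Corollary 5.1** (Sparse random graphs). *Let $G_t$ be a sparse random graph, let Assumption 4.1 hold, and let $q\le p^{-6}$. If $\lambda\ll n\ll\lambda p$, then parts 1–3 of Theorem 5.1 hold with $\delta\to0$. Under Assumption 5.3, the power of a posterior graph converges in probability to*

- *$2/d$, for the uniform $d$-regular graph with fixed $d\ge3$;*
- *$2(1-t)/a+t^2$, for the Erdős–Rényi graph with edge probability $a/p$ and fixed $a>1$, where $t\in(0,1)$ solves $t=e^{-a(1-t)}$.*

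### 5.2. Phase transitions

**Theorem 5.2** (Power and false discoveries). *Consider the homogeneous model with $q\le p^{-6}$, and draw $G$ from the posterior. There are $c,\varepsilon>0$ such that the following hold with probability tending to one.*

1. *If $\lambda\ll n\ll\lambda p$, the power is $2/d+o(1)$. If $n\gg\lambda p$, it is $1-o(1)$.*
2. *If $\lambda\ll n\ll\lambda\log p$, then $\mathrm{FP}(G)=o(p)$. If $n\gg\lambda\log p$, then $\mathrm{FP}(G)\ge cp$.*
3. *If $n\ge\lambda p^{1-\varepsilon}$, then $\mathrm{FP}(G)\ge p^{3/2}$.*

For example, take $n\asymp p$ and $q=p^{-6}$. Almost every selected edge is then false, while a fraction $1-2/d$ of the true edges is still missing. By Lemma A.3, the selected model remains at divergence of order $p$ from the truth.

## 6. Discussion

Minimal triangulations describe the posterior when the sample is large enough to pay for them. In the setting of Corollary 5.1 the relevant object is a maximum spanning forest, and the search over decomposable graphs gains only $o(p)$ in divergence over the Chow–Liu tree. In particular, the absence of an edge from the selected graph is not evidence of conditional independence. By Theorem 4.3, the barrier fails for graphs with many disjoint short cycles, such as lattices.

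Our proofs use Gaussianity and a bounded condition number. They describe the true edges selected only up to $o(p)$ errors, and the exponent in $q\le p^{-6}$ has not been optimized. We do not know whether the false discovery proportion in the homogeneous model tends to one for all $n\gg\lambda\log p$.

## Appendix A. Some results on well-conditioned Gaussian vectors

Write $\Sigma=\Sigma_0$ and $\Omega=\Omega_0$. All our statements are scale invariant, so assume that the spectrum of $\Omega$ lies in $[1/\kappa,1]$. Put $\theta=1-1/\kappa$, and let $X\sim N(0,\Sigma)$.

For $U\subset V$, the matrix $\Sigma^U=(\Omega_U)^{-1}$ is the covariance of $X_U$ given the other coordinates. Its spectrum lies in $[1,\kappa]$, so its squared multiple correlations are at most $\theta$. We write $T^U,I^U$ for the corresponding informations. If $M$ has condition number at most $\kappa'$, then
$$I_M(A;B)\le\tfrac12\min(|A|,|B|)\log\kappa'.\tag{A.1}$$

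The first lemma is an elementary version of the decay estimate in [7].

**Lemma A.1** (Correlation decay). *Let $A,B\subset U$ be disjoint and at distance at least $j$ in $G_t[U]$. Then $\|\Sigma^U_{AB}\|\le\kappa\theta^j$. Conditioning further on $X_B$ lowers the sum of the variances over $A$ by at most $\kappa^2\theta^{2j}\min(|A|,|B|)$.*

*Proof.* In $\Sigma^U=\sum_{i\ge0}(I-\Omega_U)^i$, the $i$th term has norm at most $\theta^i$, and its $(A,B)$ block vanishes for $i<j$. Since $\Sigma^U_B\succeq I$, the loss of variance is at most the squared Frobenius norm of $\Sigma^U_{AB}$. ∎

**Lemma A.2** (Matrices supported on a forest). *If a symmetric matrix $N$ has zero diagonal, is supported on a forest, and has rows of Euclidean norm at most $a$, then $\|N\|\le2a$.*

*Proof.* Root the forest and write $N=N_1+N_1^T$, where $N_1$ keeps the (child, parent) entries. The columns of $N_1$ have disjoint supports, so $\|N_1\|\le a$. ∎

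The next lemma uses the maximum-determinant principle of [8]. See [14] for a related bound for one missing edge.

**Lemma A.3** (Cost of missing true edges). *Let $D\subset G_t$ be a forest, and let $\Psi$ be the symmetric matrix equal to $\Omega/4$ on $D$ and zero elsewhere. Then $\|\Psi\|\le1/2$. Suppose $M\succeq I$ is indexed by a set $B$ containing the vertices of $D$, and $M^{-1}$ agrees with $\Omega$ on $D$. Then*
$$T_{M+\Psi_B}(B)\le T_M(B)-\tfrac3{16}\sum_{e\in D}\Omega_e^2 .$$
*In particular, if a decomposable $G$ has no edge of $D$, then $T(V)-J(G)\ge\frac3{16}\sum_{e\in D}\Omega_e^2$.*

*Proof.* Lemma A.2 gives the norm bound. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\log\det(M+\Psi_B)-\log\det M\ge\operatorname{tr}(M^{-1}\Psi_B)-\operatorname{tr}(\Psi^2)=(\tfrac12-\tfrac18)\sum_{e\in D}\Omega_e^2 .$$
The diagonal is unchanged, which proves the inequality. For the last claim, use $J(G)=J_{\Sigma+\Psi}(G)\le T_{\Sigma+\Psi}(V)$. ∎

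**Lemma A.4** (Partially observed forests). *Suppose $G_t[U]$ is a forest, $B\subset U$, and $x_e\ge I^U_e$ for each edge $e$ of $G_t[U]$. There is a set $Q$ of non-adjacent pairs in $B$, each joined by a path in $G_t[U]$, such that $G_t[B]\cup Q$ is a forest and*
$$T^U(B)\le\sum_{e\in G_t[B]}x_e+\theta\sum_{uv\in Q}\ \min_{e\in\operatorname{path}(u,v)}x_e .$$

*Proof.* Different trees are independent, so assume that $B$ lies in one tree. We induct on $|B|$, the case $|B|\le1$ being trivial.

Let $\mathcal T$ be the smallest subtree containing $B$. Deleting an edge $e=v_1v_2$ of $\mathcal T$ splits $B$ into nonempty sets $B_1,B_2$, with $B_i$ on the side of $v_i$. We have
$$T^U(B)=T^U(B_1)+T^U(B_2)+I^U(B_1;B_2).$$
By the Markov property, the cross-covariance of $X_{B_1}$ and $X_{B_2}$ factors through $e$. Hence
$$I^U(B_1;B_2)=-\tfrac12\log(1-R_1^2R_2^2r_e^2),$$
where $r_e$ is the correlation across $e$ and $R_i$ is the multiple correlation of $X_{v_i}$ with $X_{B_i}$, all under $\Sigma^U$.

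If $G_t[B]$ has an edge, take $e$ to be that edge and use $I^U(B_1;B_2)\le x_e$.

Otherwise, take $e$ to minimize $x_e$ over $\mathcal T$. Some $v_i$ lies outside $B$, so $R_i^2\le\theta$. Convexity of $-\log(1-x)$ gives $I^U(B_1;B_2)\le\theta x_e$. Add to $Q$ any pair from $B_1\times B_2$. The minimum along its path is $x_e$.

In both cases exactly one pair joins the forests that the induction supplies for $B_1$ and $B_2$. ∎

## Appendix B. Some results on graphs

For nonnegative edge weights $w$ on a graph $H$, let $w^*(uv)$ be the largest value, over paths from $u$ to $v$, of the smallest weight on the path. Set $w^*(uv)=0$ if there is no path. Weights of sets of pairs are sums. The following fact is standard.

**Lemma B.1** (Bottleneck weights). *If a set $Q$ of pairs forms a forest, then $w^*(Q)$ is at most the maximum weight of a forest in $H$.*

*Proof.* Let $H_x$ consist of the edges of weight greater than $x$. The pairs of $Q$ with $w^*>x$ form a forest within the components of $H_x$, so there are at most $\operatorname{rk}(H_x)$ of them. Integrate over $x$. By Kruskal's algorithm, the maximum weight of a forest is $\int_0^\infty\operatorname{rk}(H_x)\,dx$. ∎

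**Lemma B.2** (Blocks of a decomposable graph). *Let $G$ be decomposable with a perfect ordering, and let $t\ge1$ be an integer. Its non-isolated vertices can be partitioned into blocks $P_1,P_2,\dots$, each of size at most $2t$ and within one component, with the following property. There are sets $S_i\subset\bigcup_{j<i}P_j$ such that $|S_i|\le\omega(G)|P_i|/t$ and $\operatorname{pa}(v)\subset P_i\cup S_i$ for $v\in P_i$.*

*Proof.* Join each $v$ with $\operatorname{pa}(v)\ne\emptyset$ to the last vertex $v'$ of $\operatorname{pa}(v)$. This defines a rooted forest in which $\operatorname{pa}(v)\subset\{v'\}\cup\operatorname{pa}(v')$. In particular, $\operatorname{pa}(v)$ consists of ancestors of $v$.

While a tree has more than $t$ vertices, choose a deepest vertex $y$ whose current subtree has more than $t$ vertices. Its child subtrees have at most $t$ vertices each, so some of them have total size in $[t,2t]$. Remove their union as a block, with $S=\{y\}\cup\operatorname{pa}(y)$. The final remainder of each tree is a block with $S=\emptyset$. List the blocks in reverse order of creation. ∎

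**Lemma B.3** (Neighbourhoods have few cycles). *Let $L\ge8$, and suppose $\operatorname{cyc}(H[A])\le|A|/L$ whenever $|A|\le s$. Let $1\le|B|\le s/L$, and let $N_j$ be the set of vertices within distance $j$ of $B$. For $0\le j\le L/8$,*
$$\operatorname{cyc}(H[N_j])\le(1+4j)|B|/L.$$

*Proof.* Span $N_j$ by a breadth-first forest rooted at $B$, and let $y$ be the number of other edges in $H[N_j]$. Choose $y'=\min(y,2|B|)$ of them. Let $A$ consist of $B$ and the forest paths from their endpoints to $B$. Then
$$|A|\le(1+4j)|B|<L|B|\le s,\qquad y'-|B|\le\operatorname{cyc}(H[A])\le|A|/L<|B|.$$
So $y'=y$. Thus $H[N_j]$ is $H[A]$ with pendant trees attached, and the two have the same cycle rank. ∎

The next lemma is a quantitative form of the first-moment argument in [13].

**Lemma B.4** (Random graphs are tree-like). *Let $G_t$ be a sparse random graph and $1\le k=o(p)$. With probability tending to one, its degrees are at most $\log p$ and it is $(L,\sqrt{pk},p^{2/3})$-tree-like, for a deterministic integer $L\asymp\log(p/k)$.*

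*Proof.* The expected number of vertices of degree at least $j=\lceil\log p\rceil$ is at most $p\mu^j/j!\to0$.

Put $s=\sqrt{pk}$, $a=2e^2\mu$ and $L=\lfloor\log\{p/(e\mu s)\}/\log a\rfloor$. Let $Z$ be the union of all connected sets $A$ with $|A|\le s$ and $\operatorname{cyc}(G_t[A])>|A|/L$. Cycle rank is additive over components, so the inequality in Definition 2.1 holds outside $Z$.

Such a set of size $t$ spans at least $t+\lfloor t/L\rfloor$ edges. The expected number of them is therefore at most
$$\Big(\frac{ep}t\Big)^t\Big(\frac{e\mu t}p\Big)^{t+\lfloor t/L\rfloor}\le2^{-t}a^{\,t-L\lfloor t/L\rfloor}\le2^{-t}\,\frac ps .$$
Hence $\mathbb E|Z|\le2\sqrt p$. Markov's inequality and the degree bound finish the proof. ∎

We will use the following construction. Given disjoint connected vertex sets $A_i$ in $G_t$, make each one a clique. Then add true edges forming a spanning forest of the graph in which the $A_i$ are contracted. The added edges are bridges, so the resulting graph $H$ is decomposable, and
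$$\mathrm{TP}(H)=\operatorname{rk}(G_t)+\sum_i\operatorname{cyc}(G_t[A_i]).\tag{B.1}$$
Small subgraphs with many cycles, as needed in the next lemma, are also studied in [9].

**Lemma B.5** (Decomposable graphs with extra true edges). *Let $G_t$ be $d$-regular with fixed $d\ge3$, and let $p$ be large. For $3\le k\le p/2$ there is a decomposable $H$ with $\omega(H)\le k$ and $\mathrm{TP}(H)\ge\operatorname{rk}(G_t)+cp/\log(p/k)$.*

*Proof.* Let $C_1$ be a large absolute constant. First suppose $k\ge C_1\log p$, and put $L=\lceil C_1\log(p/k)\rceil\le k$. We claim that any graph on $v\le p$ vertices with at least $5v/4$ edges has a set $A$ with $|A|\le k$ and cycle rank greater than $|A|/L$.

Pass to a minimal nonempty subgraph with this edge density, and again call its order $v$. It has minimum degree at least two, and no path of four vertices of degree two. If the claim fails, its girth is at least $L$. So a ball of radius $j=\lfloor L/16\rfloor$ is a tree with at least $2^{j/4}$ vertices.

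Take a maximal set $B$ with pairwise distances greater than $2j$. For $C_1$ large,
$$|B|\le v\,2^{-j/4}\le\min(k/L,\,v/4).$$
Every vertex is within distance $2j$ of $B$. Lemma B.3 now bounds the cycle rank of the whole subgraph by a number less than $|B|\le v/4$. This contradicts its edge density and proves the claim.

While fewer than $p/(4d)$ vertices have been removed from $G_t$, at least $5p/4$ edges remain. So we can remove sets supplied by the claim until their total size reaches $p/(4d)$. Their cycle ranks sum to at least $p/(4dL)$. Apply (B.1) to their components.

For smaller $k$, run this procedure with $\lceil C_1\log p\rceil$ in place of $k$. It produces $cp/\log p$ disjoint cycles. Use the same construction, but triangulate each cycle by a fan instead of completing it. ∎

## Appendix C. Proofs of the results in §4

### C.1. Two comparison lemmas

Assume the hypotheses of Theorem 4.1. We may take $Z$ to have no isolated vertices, so $|Z|\le z$. Put $V'=V\setminus Z$, $G'=G_t[V']$ and $\Sigma'=\Sigma^{V'}$. The girth of $G'$ is at least $L$.

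The matrix $\Delta=\Sigma_{V'}-\Sigma'$ is positive semidefinite with rank at most $z$, so
$$\operatorname{tr}\Delta\le\kappa z.\tag{C.1}$$
Let $w_e=I^{V'}_e$ for $e\in G'$, and $w_e=0$ for true edges that meet $Z$.

**Lemma C.1** (Edge weights).

1. *For every forest $F\subset G_t$, $\sum_{e\in F}|I_e-w_e|\le Cz$.*
2. *For $e\in G'$, $c\,\Omega_e^2-C\theta^L\le w_e\le C\Omega_e^2+C\theta^L$.*
3. *If $U\subset V'$ induces a forest containing $e$, then $I_e^U\le w_e+C\theta^L$.*

*Proof.* Mutual information is a Lipschitz function of the squared correlation on $[0,\theta]$, and is comparable to it.

At most $z$ true edges meet $Z$. For any other true edge $e=uv$,
$$|I_e-w_e|\le C\big\{|\Delta_{uv}|\,|\Sigma_{uv}+\Sigma'_{uv}|+\Sigma_{uv}^2(\Delta_{uu}+\Delta_{vv})\big\}.$$
The second terms sum to at most $\kappa^2\operatorname{tr}\Delta$. The first terms sum to $\frac12\operatorname{tr}(\Delta N)$, where $N$ has entries $\pm(\Sigma_{uv}+\Sigma'_{uv})$ on $F\cap G'$. Lemma A.2 gives $\|N\|\le4\kappa$. Part 1 now follows from (C.1).

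For $e=uv\in G'$, let $K$ be the inverse of $\Sigma'_{\{u,v\}}$, and let $O=V'\setminus\{u,v\}$. Then
$$K_{uv}=\Omega_{uv}-\Omega_{uO}\Sigma^O\Omega_{Ov}.$$
The neighbours of $u$ and those of $v$ are at distance at least $L-3$ in $G_t[O]$. So $|K_{uv}-\Omega_{uv}|\le C\theta^L$ by Lemma A.1. The correlation across $e$ is $-K_{uv}/\sqrt{K_{uu}K_{vv}}$, with $K_{uu},K_{vv}\in[1/\kappa,1]$. This gives part 2.

For $\Sigma^U$, the corresponding $2\times2$ inverse has off-diagonal entry exactly $\Omega_{uv}$, because $G_t[U]$ is a forest. Its diagonal entries are at least those of $K$. This gives part 3. ∎

**Lemma C.2** (Every small set nearly lies in a Markov forest). *If $B\subset V'$ and $|B|\le s/L$, there is $U\subset V'$ inducing a forest such that*
$$|B\setminus U|\le|B|/L,\qquad\sum_{v\in B\cap U}(\Sigma'_{vv}-\Sigma^U_{vv})\le C|B|/L.$$

*Proof.* Assume $B\neq\emptyset$, and let $j_0=\lfloor L/8\rfloor$. Scan the neighbourhood $N_{j_0}$ of $B$ in $G'$ in order of distance from $B$. Put a vertex into $U$ unless it would create a cycle in $G_t[U]$.

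Each rejected vertex raises the cycle rank of the graph induced by the scanned vertices. By Lemma B.3, at most $(1+4j)|B|/L$ vertices of $N_j$ are rejected. The case $j=0$ is the first claim.

To pass from $\Sigma'$ to $\Sigma^U$, condition on $V'\setminus N_{j_0}$ and then on the rejected vertices one at a time. By Lemma A.1, the total loss of variance over $B\cap U$ is at most
$$\kappa^2|B|\Big\{\theta^{2(j_0+1)}+\frac1L\sum_{j\ge0}(1+4j)\theta^{2j}\Big\}\le C|B|/L.\qquad∎$$

### C.2. Proof of Theorem 4.1

Put $\eta=m/L+z$.

*Step 1: removing true bridges.* Let $F_0$ be the set of bridges of $G$ that are true edges, and let $G^\circ=G\setminus F_0$. This graph is decomposable. Deleting a bridge $uv$ lowers $J$ by $I_{uv}$, as one sees by ordering the side of $u$ first and starting the other side at $v$. Hence
$$J(G)=J(F_0)+J(G^\circ).$$

Consider a non-isolated vertex $v$ of $G^\circ$ that meets no false edge of $G$, and is neither in $Z$ nor a true neighbour of $Z$. It lies on a cycle of $G$, and hence in a triangle $vxy$ of $G$. Since $G'$ has girth at least 8, the edge $xy$ is false and determines $v$. So $G^\circ$ has at most $m+2z$ non-isolated vertices.

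*Step 2: blocks.* Apply Lemma B.2 to $G^\circ$ with $t=L\omega(G)$. Then $|P_i|\le s/L$, $|S_i|\le|P_i|/L$ and $\sum_i|P_i|/L\le\eta$.

Assign each edge of $G^\circ\cap G'$ to the block of its later endpoint, and add the blocks in order. The edges assigned to $P_i$ lie in $P_i\cup S_i$, and meet the earlier edges only in $S_i$. They therefore raise the cycle rank by at most $|P_i\cup S_i|/L+|S_i|$. Edges meeting $Z$ add at most $z$, and bridges add nothing. This proves (4.2).

*Step 3: perturbation.* Apply Lemma C.2 to $P_i\setminus Z$ to obtain $U_i$, and put $B_i=P_i\cap U_i$. Split the forest $G_t[B_i]$ into the edges $F_i$ that belong to $G$ and the edges $D_i$ that do not. Let $D=\bigcup_iD_i$, take $\Psi$ from Lemma A.3, and put $M=\Sigma+\Psi$.

The spectrum of $M$ lies in $[1/2,\kappa+1/2]$, and $M$ agrees with $\Sigma$ on $G$ and on the diagonal. The chain rule and (A.1) give
$$J(G^\circ)=J_M(G^\circ)\le\sum_i\{T_M(P_i)+I_M(P_i;S_i)\}\le\sum_iT_M(B_i)+C\eta.$$

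Let $M_i=\Sigma^{U_i}_{B_i}+\Psi_{B_i}$. Since $M_{B_i}\succeq M_i\succ0$ and the diagonal of $M_i$ is at least one,
$$T_M(B_i)\le T_{M_i}(B_i)+\tfrac12\sum_{v\in B_i}(\Sigma_{vv}-\Sigma^{U_i}_{vv}).$$
The last terms sum over $i$ to at most $C\eta$, by (C.1) and Lemma C.2.

Because $G_t[U_i]$ is a forest, the Schur complement $(\Sigma^{U_i}_{B_i})^{-1}$ agrees with $\Omega$ on the edges of $G_t[B_i]$. So Lemma A.3 applies to $D_i$. Using Lemma C.1(2) and $\theta^L\le C/L$, we get
$$J(G^\circ)\le\sum_iT^{U_i}(B_i)-c\,w(D)+C\eta,$$
where we may take $c\le1/\kappa$.

*Step 4: adding the blocks.* By Lemma C.1(3), we can apply Lemma A.4 to each $B_i\subset U_i$ with $x_e=w_e+C\theta^L$. Let $Q$ be the union of the resulting sets of pairs, and let $F=F_0\cup\bigcup_iF_i$. With Lemma C.1(1) applied to $F_0$,
$$J(G)\le w(F)+(1-c)\{w(D)+w^*(Q)\}+C\eta.$$

The blocks are disjoint, each lies in one component of $G^\circ$, and $F_0$ joins these components acyclically. So $F\cup D\cup Q$ is a forest. Since $w^*\ge w$ on true edges, Lemmas B.1 and C.1(1) give
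$$w(F)+w(D)+w^*(Q)\le W(G_t)+Cz.$$
Also $F\subset G\cap G_t$, so $w(F)\le W(G\cap G_t)+Cz$. Therefore
$$J(G)\le(1-c)W(G_t)+c\,W(G\cap G_t)+C\eta,$$
which is (4.1). ∎

### C.3. Proof of Corollary 4.1

In Lemma B.4 we have $2L^2k\le\sqrt{pk}$ for large $p$. Apply (4.1) and $W(G_t)\le W(G_c)$. The lower bound holds because trees are decomposable. ∎

### C.4. Proof of Theorem 4.2

Let $r\in(0,1/(d-1))$ solve $\rho=r/\{1+(d-1)r^2\}$, and put $\iota=-\frac12\log(1-r^2)$. Let $\mathsf A_j$ count the non-backtracking walks of length $j$. The recursions
$$\mathsf A_2=\mathsf A^2-dI,\qquad\mathsf A_{j+1}=\mathsf A\mathsf A_j-(d-1)\mathsf A_{j-1}\quad(j\ge2)$$
show that, after rescaling, $\Sigma=\sum_{j\ge0}r^j\mathsf A_j$.

Call a vertex *good* if its ball of radius $j_0=\lfloor c_0\log p\rfloor$ induces a tree. For small $c_0$, Lemma B.4 with $k=1$ shows that, with probability tending to one, all but $O(p^{5/6})$ vertices are good.

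Walks longer than $j_0$ contribute $O(p^{-c})$ to any entry of $\Sigma$. So the correlation across an edge with good endpoints is $r+O(p^{-c})$, and every correlation between a good vertex and another vertex lies in $[0,r+O(p^{-c})]$. A component containing a good vertex has at least $2^{j_0}$ vertices, so $\operatorname{rk}(G_t)=p-O(p^{1-c})$. Rooting the Chow–Liu tree and charging each edge to its child, we obtain
$$W(G_c)\le\iota\operatorname{rk}(G_t)+O(p^{1-c}).\tag{C.2}$$

Now let $G$ be decomposable and $H=G\cap G_t$. Let $\mathsf A_H$, $\mathsf D_H$ and $\mathsf B_H$ be the adjacency, degree and non-backtracking matrices of $H$. Put
$$K=(1-r^2)^{-1}\{I-r\mathsf A_H+r^2(\mathsf D_H-I)\}.$$
This matrix is strictly diagonally dominant, and $\operatorname{tr}(KR)=p+O(p^{1-c})$. The Ihara–Bass formula [2] states that
$$\det(I-r\mathsf B_H)=(1-r^2)^{|H|-p}\det\{I-r\mathsf A_H+r^2(\mathsf D_H-I)\}.$$
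Hence $\log\det K=2\iota|H|-\sum_{j\ge1}r^j\operatorname{tr}(\mathsf B_H^j)/j$.

Diagonal entries of $\mathsf B_H^j$ are at most $(d-1)^j$. For $j\le j_0$ they vanish at edges leaving good vertices. The series is therefore $O(p^{1-c})$, and (2.2) gives
$$J(G)\ge\iota\,\mathrm{TP}(G)-O(p^{1-c}).$$
Apply this to the graph of Lemma B.5 and subtract (C.2). ∎

### C.5. Proof of Theorem 4.3

Let $d$ bound the degrees. Assume statement 1, and put $s=\sqrt{pk}$. Choose $L\to\infty$ so slowly that $2L^2k\le s$ and $L\Gamma_s=o(p)$. Take a maximal family of disjoint sets $A$ with $|A|\le s$ and $\operatorname{cyc}(G_t[A])>|A|/L$. Their union has size at most $L\Gamma_s$. Thus $G_t$ is $(L,s,dL\Gamma_s)$-tree-like, and (4.1) gives statement 2.

Conversely, suppose $\Gamma_k\ge\epsilon p$ along a subsequence, with $k=o(p)$. By (B.1), there is a decomposable $G$ with $\omega(G)\le k$ and $\mathrm{TP}(G)\ge\operatorname{rk}(G_t)+\epsilon p$.

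Take $\Omega_0=I-\rho\mathsf A$ with $0<\rho\le1/(2d)$. Correlations are $\rho+O(\rho^2)$ on true edges and $O(\rho^2)$ elsewhere, with constants depending only on $d$. Thus
$$W(G_c)\le\tfrac12\rho^2\operatorname{rk}(G_t)+O(\rho^3p).$$
Using $K=I-\rho\mathsf A_{G\cap G_t}$ in (2.2) gives $J(G)\ge\frac12\rho^2\,\mathrm{TP}(G)-O(\rho^3p)$. For a small fixed $\rho$, statement 2 fails. ∎

## Appendix D. Proofs of the results in §5

### D.1. A uniform bound for the likelihood

Put $\mathcal E(G)=\sqrt{np\ell(p+|G|)}+\ell(p+|G|)$.

**Lemma D.1** (Sampling error). *Let Assumption 4.1 hold, with $n\ge8$ and $\ell\ge\log(2d)$. With probability at least $1-C/\ell$, every $G\in\mathcal D_n$ satisfies*
$$n|\hat J(G)-J(G)|\le4\,\mathrm{FP}(G)\log p+C\mathcal E(G).$$

*Proof.* Fix $v$ and $S\subset V\setminus\{v\}$ with $h=|S|\le n/2$. Let $\sigma_S^2$ and $\hat\sigma_S^2$ be the residual variances of $v$ on $S$ under $\Sigma$ and $\hat\Sigma$. Let $\epsilon_S$ be the population residual, scaled to variance one, and let $x_S$ be the sample mean of $\epsilon_S^2$.

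Then $\hat\sigma_S^2/\sigma_S^2=x_S\beta_S$, where $nx_S\sim\chi^2_n$ and $\beta_S\sim\mathrm{Beta}(\frac{n-h}2,\frac h2)$ are independent, and $\beta_\emptyset=1$. Write
$$-\frac n2\log\frac{\hat\sigma_S^2}{\sigma_S^2}=\frac n2(1-x_S)+Q_S,\qquad Q_S=\frac n2(x_S-1-\log x_S-\log\beta_S)\ge0.$$

*The term $Q_S$.* By Chernoff's bound, $\frac n2(x_S-1-\log x_S)$ exceeds $x$ with probability at most $2e^{-x}$. Put $a=(n-h)/2$ and $t=n/8$, so that $a-t\ge t\ge1$. With $\psi$ the digamma function,
$$\log\mathbb E\beta_S^{-t}=\int_0^{h/2}\{\psi(a+x)-\psi(a+x-t)\}\,dx\le\tfrac h2\,t\,\psi'(t)\le h.$$
Hence $\mathbb Ee^{Q_S/4}\le2e^h$.

Let $f(S)$ count the elements of $S$ that are not true neighbours of $v$, and define
$$M_v=\sum_S(ed)^{-(|S|-f(S))}(ep)^{-f(S)}e^{Q_S/4}.$$
Then $M_v\ge1$ and $\mathbb EM_v\le2(1+1/d)^d(1+1/p)^p\le2e^2$. For every $S$,
$$Q_S\le4f(S)\log p+C(h\ell+\log M_v).\tag{D.1}$$

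*The term $1-x_S$.* Let $S_j$ be the part of $S$ within distance $j$ of $v$ in $G_t$. Put $D_0=x_\emptyset-1$ and $D_j=x_{S_j}-x_{S_{j-1}}$ for $j\ge1$. Vertices in other components do not affect $\epsilon_S$, so $x_S-1=\sum_jD_j$. By Lemma A.1,
$$\operatorname{Var}(\epsilon_{S_j}-\epsilon_{S_{j-1}})=2(1-\sigma_{S_j}/\sigma_{S_{j-1}})\le2\kappa^2\theta^{2j}.$$
Thus $D_j$ averages $n$ independent centred products of two Gaussians, whose standard deviations are at most $C\theta^j$ and $2$. Bernstein's inequality [22, §§2.7–2.8] shows that, with probability at least $1-2e^{-x}$,
$$n|D_j|\le C\theta^j(\sqrt{nx}+x).$$

The variable $D_j$ depends on $S$ only through $S_j$. Let $\xi_{j,S_j}$ be the least $x\ge0$ for which the last inequality holds, so that $\mathbb Ee^{\xi_{j,S_j}/2}\le3$. Define
$$M_v'=\sum_{j\ge0}2^{-j}\sum_A(2d)^{-j|A|}e^{\xi_{j,A}/2},$$
where $A$ ranges over the possible values of $S_j$. At most $(2d)^j$ vertices other than $v$ lie within distance $j$ of $v$. So $M'_v\ge1$ and $\mathbb EM_v'\le6e$.

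With $y=1+\log(M_vM_v')+h\ell$, we have $\xi_{j,S_j}\le2(j+1)y$. Summing over $j$ gives
$$n|x_S-1|\le C(\sqrt{ny}+y).\tag{D.2}$$

By Jensen's and Markov's inequalities, $\sum_v\{1+\log(M_vM_v')\}\le p\ell$ with probability at least $1-C/\ell$. Apply (D.1) and (D.2) with $S=\operatorname{pa}(v)$ and with $S=\emptyset$. Sum over $v$ and use the Cauchy–Schwarz inequality. ∎

Let $\Lambda(G)=n\hat J(G)-\operatorname{pen}(G)$. Call $G\in\mathcal D_n$ *plausible* if
$$\Lambda(G)\ge\max_{\mathcal D_n}\Lambda-\mathrm{TP}(G)\log d-\mathrm{FP}(G)\log p-2p.$$
The other graphs have total posterior mass at most
$$e^{-2p}(1+1/d)^{pd/2}(1+1/p)^{p^2/2}\le e^{-p}.$$
On the event of Lemma D.1, every plausible $G$ and every $H\in\mathcal D_n$ satisfy
$$n\{J(H)-J(G)\}+\lambda|G|\le\operatorname{pen}(H)+\{5\mathrm{FP}(G)+4\mathrm{FP}(H)\}\log p+C\{\mathcal E(G)+\mathcal E(H)\}.\tag{D.3}$$
From now on we work on this event, with $G$ plausible and $p$ large. Note that $q\le p^{-6}$ implies $\lambda\ge6\log p$.

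### D.2. Proof of Theorem 5.1

We may round $L$ down to an integer. In (D.3), take $H$ to be a maximum-weight spanning forest of $G_t$. By (3.2),
$$n\{W(G_t)-J(G)\}+\lambda\{\mathrm{TP}(G)-\operatorname{rk}(G_t)\}+\tfrac\lambda6\mathrm{FP}(G)\le C\mathcal E(G).\tag{D.4}$$
Since $\ell\ll\lambda$, the right side is at most $\frac\lambda{42}(p+|G|)+Cnp\ell/\lambda$. Therefore
$$n\{W(G_t)-J(G)\}+\tfrac\lambda7|G|\le2\lambda p+Cnp\ell/\lambda.\tag{D.5}$$

We have $J(G)\le Cp$ by (A.1), so $|G|\le Cnp/\lambda$. Together with the cap on cliques, this gives $\omega(G)\le Ck_n$. Hence Theorem 4.1 applies to $G$. Inserting (4.1) into (D.5) yields
$$W(G_t)-J(F)\le Cp\delta,\qquad J(G)\le W(G_t)+Cp\delta,\qquad\lambda|G|\le Cnp\delta.\tag{D.6}$$

**Part 1.** Applying (4.1) to the Chow–Liu tree gives $0\le W(G_c)-W(G_t)\le Cp\delta$. Also $J(F)\le J(G)$ by (2.2). The claim follows from (D.6) and (4.2).

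**Part 2.** Given $G$ and $\mathrm Y$, the law of $\Sigma_G$ is $\mathrm{HIW}_G(b+n,(n+1)\hat\Sigma)$. We use two properties of its inverse Wishart clique marginals. On the diagonal and on $G$, the mean of $\Sigma_G$ is $\frac{n+1}{n+b-2}\hat\Sigma$. The residual variance of $v$ on $\operatorname{pa}(v)$ is distributed as $(n+1)\hat\sigma^2_{\operatorname{pa}(v)}/\chi^2_{n+b+|\operatorname{pa}(v)|}$.

The product of these residual variances is $\det\Sigma_G$. The precision matrix $\hat K$ of $\hat P_F$ vanishes on the non-edges of $F\subset G$, and $\operatorname{tr}(\hat K\hat\Sigma)=p$. By Jensen's inequality, the expected divergence is at most
$$\hat J(G)-\hat J(F)+C(p+|G|)/n.$$
This is at most $Cp\delta$ by Lemma D.1 and (D.6).

**Part 3.** Extend $F$ to a spanning forest of $G_t$ by adding a set $F'$ of edges. Then $J(F')\le W(G_t)-J(F)=o(p)$. Lemma C.1 gives $\sum_{e\in F'}\Omega_e^2=o(p)$. The absolute partial correlation of $e$ is at most $\kappa|\Omega_e|$, so Assumption 5.3 implies $|F'|=o(p)$. Now use part 1.

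**Part 4.** The additional condition and (D.6) give $|G|=O(p)$. It also gives $n\ell\ll\lambda^2$, so $\mathcal E(G)=o(\lambda p)$. By (4.1), $n\{J(G)-W(G_t)\}\le o(\lambda p)$. Inserting these bounds and part 3 into (D.4) gives $\mathrm{FP}(G)=o(p)$. ∎

### D.3. Proof of Corollary 5.1

If $n\ll\lambda p$, then $k_n=o(p)$. Lemma B.4 with $k=k_n$ verifies Assumptions 5.1 and 5.2, with deterministic parameters, on an event of probability tending to one.

By part 3 of Theorem 5.1, the power is $\operatorname{rk}(G_t)/|G_t|+o(1)$ in the two stated models. A random $d$-regular graph is connected with probability tending to one. The Erdős–Rényi graph has $\{a/2+o(1)\}p$ edges and $\{t-at^2/2+o(1)\}p$ components [3]. ∎

### D.4. Proof of Theorem 5.2

The degree is fixed, so $\ell$ may tend to infinity as slowly as we wish. Lemma B.4 with $k=p^{4/5}$, together with (4.1), shows that every decomposable $G$ with $\mathrm{FP}(G)\le p^{3/2}$ satisfies
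$$J(G)\le W(G_t)+C_2\Big[\frac{\min\{p,\mathrm{FP}(G)\}}{\log p}+p^{2/3}\Big].\tag{D.7}$$

**Part 1.** The first statement is in Corollary 5.1. If $n\gg\lambda p$, then $G_c\in\mathcal D_n$. Taking $H=G_c$ in (D.3) gives $T(V)-J(G)=o(p)$. The true edges missing from $G$ contain a matching with at least a fraction $1/(2d)$ of them. By Lemma A.3, this matching has $o(p)$ edges.

**Part 2.** If $\lambda\ll n\ll\lambda\log p$, then $k_n\le\sqrt{p\log p}$, so $L\asymp\log p$ in Lemma B.4. Also $n\ll\lambda^2$, so we can choose $\ell$ with $n\ell\ll\lambda^2$. Part 4 of Theorem 5.1 applies.

If $n\gg\lambda\log p$, choose $\ell\ll n/\log^2p$. Theorem 4.2 with $k=3$ supplies $H$ with $|H|\le2p$ and $J(H)\ge W(G_t)+cp/\log p$. Suppose $\mathrm{FP}(G)\le p$. The right side of (D.3) is then
$$O(\lambda p+p\sqrt{n\ell})=o(np/\log p).$$
Thus $J(G)\ge W(G_t)+cp/(2\log p)$, and (D.7) forces $\mathrm{FP}(G)\ge c'p$ for a constant $c'>0$.

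**Part 3.** Let $0<\varepsilon\le1/4$. Theorem 4.2 with $k=p^{1-2\varepsilon}$ supplies $H\in\mathcal D_n$ with
$$|H|\le p^{2-2\varepsilon},\qquad J(H)\ge W(G_t)+\frac{cp}{2\varepsilon\log p},$$
where $c$ does not depend on $\varepsilon$. Suppose $\mathrm{FP}(G)\le p^{3/2}$. Since $\ell\le\lambda\le np^{\varepsilon-1}$, the right side of (D.3) is $O(np^{1-\varepsilon/2})$. Hence $J(G)\ge J(H)-o(p/\log p)$. This contradicts (D.7) once $\varepsilon<c/(2C_2)$. ∎
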